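\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\rd}{{\rm d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Improving Moran's single-split test against all distributions at once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A statistician observes $n$ iid variates, learns a score function from the first $m$ of them, and rejects at level $\alpha$ when the total score of the other $k=n-m$ exceeds its exact critical value. The null hypothesis is simple or, more generally, specifies a conditional distribution. Moran's (1973) test and the exact holdout randomization test have this form. It is shown that if $m\geq\varepsilon k$ and $k\geq N(\alpha,\varepsilon)$, then for every learning algorithm an explicit test has the same size and at least the same power against \emph{every} distribution. The gain is strict under a non-degeneracy condition on the likelihood ratio, and for proportional splits it does not vanish along smooth root-$n$ alternatives. For Moran's test of a $d$-dimensional mean, $n\geq5$ suffices, so that this test is then inadmissible in every location family with a positive density. Finally, suppose that $d$ is fixed, the null distribution has mean zero and identity covariance, and $m/n\to\lambda\in(0,1)$. Then the improvement of Moran's test can be chosen asymptotically equivalent to the full-sample chi-square test, without losing power at any distribution or sample size.
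\end{abstract}

\section{Introduction}
Consider a statistician who has $n$ iid observations and wishes to test a null hypothesis against a large class of alternatives. Moran \cite{Moran} proposed to spend $m$ observations on choosing a promising direction, and to test in that direction with the remaining $k=n-m$. For example, let the observations lie in $\R^d$, let $\bar X_1$ and $\bar X_2$ be the two sub-sample means, and let $a\in\R^d$ be a design parameter. Moran's test rejects when
\begin{equation}\label{eq:moran}
e\cdot\bar X_2\ ,\qquad e\equiv\frac{\bar X_1-a}{\|\bar X_1-a\|}\ ,
\end{equation}
exceeds its conditional $(1-\alpha)$-quantile under the null. In current practice the linear function $x\mapsto e\cdot x$ is often replaced by the output of a classifier or a regression algorithm \cite{LopezPaz,Tansey}. The level is exact whatever the algorithm does.

Jacobovic \cite{Jacobovic} asked whether Moran's test is inadmissible for general data distributions. He studied one-dimensional location families under a tail condition, and the multi-dimensional Gaussian family. He left open the general multi-dimensional case, and the problem of exhibiting a better test.

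There is a difficulty behind both problems. Data are usually split because no model for the alternative is trusted, and a test which is better within a model may be worse outside it. For instance, take the null $\mathcal N(\mathbf 0,I_2)$, $a=\mathbf 0$, $m=k$ and $\alpha=0.05$. Let the true distribution be concentrated near a point $\mu$ with $5.5<n\|\mu\|^2<5.9$. Then Moran's test has power near one, whereas the chi-square test has power near zero. The question addressed here is therefore whether a single-split test can be improved against \emph{all distributions simultaneously}. Call a test a \emph{universal improvement} if it has the same rejection probability under the null and at least the same rejection probability under every other distribution. Three results are proved.

\begin{enumerate}
\item \emph{Arbitrary learning algorithms} (Theorem \ref{thm:general}). Let the null be simple, or let it specify a conditional distribution, and let the second stage be the exact test based on the sum of the learned scores. If $m\geq\varepsilon k$ and $k\geq N(\alpha,\varepsilon)$, there is an explicit universal improvement. It is strict at every alternative whose likelihood ratio is positive, finite and not too close to being constant. For proportional splits the gain stays bounded away from zero along each smooth root-$n$ alternative. The number $N$ does not depend on the sample space, the null or the algorithm.

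\item \emph{Moran's test} (Theorem \ref{thm:moran}). For every simple null on $\R^d$ and every $n\geq5$, the test \eqref{eq:moran} has an explicit universal improvement which is strict at every alternative with full support. No tail or smoothness condition is needed.

\item \emph{Recovery of the lost power} (Theorem \ref{thm:efficient}). Let the null have mean zero and identity covariance, let $a=\mathbf 0$, let $d$ be fixed and let $m/n\to\lambda\in(0,1)$. Then Moran's test has a permutation-invariant universal improvement which is asymptotically equivalent to the full-sample chi-square test.
\end{enumerate}

The starting point is elementary. Running the test on two splits, and tossing a fair coin when they disagree, does not change the power function. On part of the disagreement event the coin can be replaced by a check of whether two independent blocks of data deviate from the null in the same direction. This check is fair under the null. Under any other distribution its bias is a square, and so it can only favour rejection. Most of the work goes into showing that every learning algorithm leaves room for this replacement, and that corrections of this kind can be made large enough to turn Moran's test into the chi-square test.

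Section \ref{sec:prelim} describes the model, and Section \ref{sec:squares} gives the basic construction. Sections \ref{sec:general}, \ref{sec:moran} and \ref{sec:efficient} contain the three theorems. Section \ref{sec:discussion} discusses their limitations.

\subsection{Related literature}
Cox \cite{Cox} compared data splitting with a full-sample procedure in a Gaussian problem, and DiCiccio \cite{DiCiccio} compared Moran's test with the chi-square test in high dimensions. Besides \cite{Jacobovic}, the closest result is that of Fithian, Sun and Taylor \cite{Fithian}. They showed that in exponential families, under mild conditions, data splitting is inadmissible as a selective test. Their argument uses a sufficient statistic, and their power comparison holds within the family. Goeman and Solari \cite{Goeman} proved an inadmissibility result of a different kind for multiple testing, in which the gain comes from testing additional hypotheses.

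Another line of work combines many splits. Rules with finite-sample validity \cite{DDR,Meinshausen} are typically conservative and can be less powerful than one split. The subsampling calibration of Guo and Shah \cite{Guo} avoids this, with asymptotic guarantees. These methods apply to more null hypotheses than are treated here, but they do not guarantee the power of a single split at every distribution.

Several tools below are borrowed. Lehmann \cite{Lehmann} obtained unbiased nonparametric tests from events whose probability is a constant plus an integrated square. McCormack \cite{McCormack} studies unbiased tests for discrete data through their polynomial power functions. Lemma \ref{lem:stable} is a variant of the noise stability of threshold functions, for which see Peres \cite{Peres}. What appears to be new is the use of such squares to dominate a given test, inside the region where its decision depends on the split.

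\section{Preliminaries}\label{sec:prelim}
Let $X_i=(V_i,W_i)$, $1\leq i\leq n$, be iid with an unknown distribution $P$ on a product $\mathcal X=\mathcal V\times\mathcal W$ of standard Borel spaces. Given a known transition kernel $Q$ from $\mathcal V$ to $\mathcal W$, the null hypothesis is
\begin{equation}
H:\ \text{the conditional distribution of $W_1$ given $V_1$ is $Q(V_1,\cdot)$}\,.
\end{equation}
When $\mathcal V$ is a single point, $H=\{P_0\}$ is an arbitrary simple hypothesis. A test $\phi$ is a measurable $[0,1]$-valued function of the data and of independent auxiliary randomization. Its power function is $\beta_\phi(P)\equiv E_P\phi$. The level $\alpha\in(0,1)$ is fixed throughout, and $\Phi$ denotes the standard normal distribution function.

For $x=(v,w)$, let $x^*=(v,w^*)$ with $w^*$ drawn from $Q(v,\cdot)$. Vectors of observations are resampled independently in each coordinate. The symbols $P^*$ and $E^*$ refer to this resampling, with everything else held fixed. Under $H$, the variates $X_i$ and $X_i^*$ are conditionally iid given $V_i$. For an index set $I$, write $X_I=(X_i)_{i\in I}$.

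\begin{definition}\label{def:split}
Let $n=m+k$ with $m,k\geq1$, and let $\xi,\zeta$ be independent uniform variables on $(0,1)$. A \emph{learner} is any jointly measurable real function $s(x)=s(x;X_1,\ldots,X_m,\xi)$. For $I\subseteq\{m+1,\ldots,n\}$ put
\begin{equation}
D_I\equiv\sum_{j\in I}\left[s(X_j^*)-s(X_j)\right]\ ,\qquad p_I\equiv P^*(D_I>0)+\zeta P^*(D_I=0)\,.
\end{equation}
The corresponding \emph{split test} is $\phi\equiv\ind\{p_{\{m+1,\ldots,n\}}\leq\alpha\}$.
\end{definition}

Thus $p_I$ is the usual randomized p-value of $\sum_{j\in I}s(X_j)$. Under $H$ it is uniform given $X_1,\ldots,X_m,\xi$, and hence
\begin{equation}\label{eq:level}
E_P(\phi\mid X_1,\ldots,X_m)=\alpha\ ,\qquad\forall P\in H\,.
\end{equation}
Let $\bar\phi$ be the average of $\phi$ over $(\xi,\zeta)$ and over all orderings of the data. It has the same power function as $\phi$.

\begin{remark}
Moran's test has a simple null and $s(x)=e\cdot x$, where $e$ is taken to be a fixed unit vector if $\bar X_1=a$. In the holdout randomization test \cite{Tansey}, with its p-value computed exactly, $W$ is the tested feature, $V$ consists of the response and the other features, and $-s$ is the loss of a fitted predictor. In the classifier two-sample test \cite{LopezPaz}, with labels drawn by a fair coin, $W$ is the label and $s$ indicates correct classification. Any test which dominates one of these also dominates its conservative non-randomized version at level $\alpha$.
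\end{remark}

The following lemma is a standard form of the Kolmogorov--Rogozin inequality.

\begin{lemma}\label{lem:anti}
Let $S_1,\ldots,S_j$ be iid symmetric variables with $\Pr(|S_1|\geq r)\geq\kappa$, where $r,\kappa>0$. Then $\sum_iS_i$ falls in any given half-open interval of length $2r$ with probability at most $(j\kappa)^{-1/2}$.
\end{lemma}

\begin{proof}
Condition on all $|S_i|$ and on the signs of those smaller than $r$. Let $M$ be the number of the others. By the Littlewood--Offord inequality of Erd\H{o}s \cite{Erdos}, at most $\binom{M}{\lfloor M/2\rfloor}\leq2^M(M+1)^{-1/2}$ choices of their signs put the sum in the interval. Since $M$ is binomial, $E(M+1)^{-1}\leq(j\kappa)^{-1}$. Jensen's inequality completes the proof.
\end{proof}

\section{Universal improvements from two splits}\label{sec:squares}
\begin{definition}
A test $\psi$ is a \emph{universal improvement} of $\phi$ if $\beta_\psi(P)=\beta_\phi(P)$ for every $P\in H$, and $\beta_\psi(P)\geq\beta_\phi(P)$ for every distribution $P$ on $\mathcal X$. It is \emph{strict at $P$} if $\beta_\psi(P)>\beta_\phi(P)$.
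\end{definition}

If a universal improvement is strict at $P$, then $\phi$ is inadmissible in every model, parametric or not, which has $P$ among its alternatives.

Let $A$ and $B$ be disjoint sets of $\ell$ indices each. Let $Y$ consist of the other $n-2\ell$ observations and all auxiliary randomization. Let $K=K(Y)\subseteq\mathcal X^\ell$ be a set such that $\ind_{K(Y)}(x)$ is jointly measurable. For measurable $g:\mathcal X^\ell\to[0,1]$ define
\begin{equation}
u_g(x)\equiv\ind_K(x)\,E^*\big\{\ind_K(x^*)\,[g(x)-g(x^*)]\big\}\ ,\qquad x\in\mathcal X^\ell\,.
\end{equation}

\begin{lemma}\label{lem:square}
Let $\phi_1,\phi_2$ be $\{0,1\}$-valued tests with the same power function as $\phi$, and assume that $\phi_1\neq\phi_2$ whenever $X_A,X_B\in K$. Then for any measurable $g_1,g_2,\ldots:\mathcal X^\ell\to[0,1]$,
\begin{equation}\label{eq:psi}
\psi\equiv\frac{\phi_1+\phi_2}{2}+\frac12\sum_{i\geq1}2^{-i}u_{g_i}(X_A)\,u_{g_i}(X_B)
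\end{equation}
is a universal improvement of $\phi$. For every $P$,
\begin{equation}\label{eq:gain}
\beta_\psi(P)-\beta_\phi(P)=\frac12\sum_{i\geq1}2^{-i}E_P\left(\int u_{g_i}\,\rd P^\ell\right)^2.
\end{equation}
\end{lemma}

\begin{proof}
The second term of \eqref{eq:psi} lies in $[-\frac12,\frac12]$. It vanishes unless $X_A,X_B\in K$, and in that case the first term equals $\frac12$. Hence $0\leq\psi\leq1$. Given $Y$, the blocks $X_A$ and $X_B$ are independent with distribution $P^\ell$, which gives \eqref{eq:gain}. If $P\in H$ and $x\sim P^\ell$, then $(x,x^*)$ is exchangeable, so $\int u_g\,\rd P^\ell=0$.
\end{proof}

Exchangeability also shows that for $P_0\in H$, $x\sim P_0^\ell$, an integrable function $L$ and fixed $Y$,
\begin{equation}\label{eq:cov}
\int u_gL\,\rd P_0^\ell=\frac12E\big\{\ind_K(x)\ind_K(x^*)\,[g(x)-g(x^*)]\,[L(x)-L(x^*)]\big\}\,.
\end{equation}

From now on the sequence $(g_i)$ is fixed as follows. The functions $g_1,g_3,\ldots$ are the indicators of the sets in a countable algebra which generates the $\sigma$-field of $\mathcal X^\ell$. For a function $t$ on $\mathcal X$ put
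\begin{equation}
t^\perp(x)\equiv t(x)-E^*t(x^*)\ ,\qquad g^t(x_1,\ldots,x_\ell)\equiv\Phi\Big(\ell^{-1/2}\sum_{j=1}^\ell t^\perp(x_j)\Big)\,.
\end{equation}
Let $t_1,t_2,\ldots$ enumerate the rational-valued simple functions over a countable generating algebra of $\mathcal X$, and set $g_{2i}\equiv g^{t_i}$. The sequence $(t_i)$ does not depend on $\ell$, and it is dense in $L^2(P)$ for every $P$.

\section{Inadmissibility for arbitrary learners}\label{sec:general}
To apply Lemma \ref{lem:square}, two splits must disagree on a whole product set $K\times K$. The first step is to find large product sets on which the decision of one split is constant.

\begin{lemma}\label{lem:stable}
Let $0<\eta<1$, $q\equiv2+\lceil9\eta^{-6}\rceil$, $k\geq q$ and $\ell\equiv\lfloor k/q\rfloor$. Let $A,B$ be the last two blocks of $\ell$ indices, and let $J\equiv\{m+1,\ldots,n-2\ell\}$. For a split test $\phi$, put $\phi^0\equiv\ind\{p_J\leq\alpha\}$. There is a set $K(Y)$, not depending on $P$, such that:
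\begin{description}
\item[(a)] $\phi=\phi^0$ whenever $X_A,X_B\in K$.
\item[(b)] Under every $P\in H$, the probability that $X_A\notin K$ is at most $8\eta$.
\end{description}
\end{lemma}

\begin{proof}
For $x\in\mathcal X^\ell$ write $D_x\equiv\sum_j[s(x_j^*)-s(x_j)]$, and let $r(x)$ be the smallest $r\geq0$ with $P^*(|D_x|>r)\leq\eta$. Take $K$ to be empty if $|p_J-\alpha|\leq3\eta$. Otherwise, let
\begin{equation}
K\equiv\big\{x\in\mathcal X^\ell\ ;\ r(x)=0\ \text{ or }\ P^*\big(|D_J|\leq2r(x)\big)\leq\eta\big\}\,.
\end{equation}

Suppose that $X_A,X_B\in K$, and let $r\equiv\max\{r(X_A),r(X_B)\}$. Outside an event of $P^*$-probability at most $3\eta$, either $D_A=D_B=0$ or $|D_A+D_B|\leq2r<|D_J|$. In both cases $D_J+D_A+D_B$ has the same sign (positive, zero or negative) as $D_J$. The full p-value is therefore within $3\eta$ of $p_J$, which proves \textbf{(a)}.

For \textbf{(b)}, condition on $X_1,\ldots,X_m,\xi$. Since $p_J$ is uniform, $|p_J-\alpha|\leq3\eta$ has probability at most $6\eta$. Let $r_0$ be the smallest $r\geq0$ with $\Pr(|D_A|>r)\leq\eta^2$, where $\Pr$ averages over both the second sub-sample and the resampling. By Markov's inequality,
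\begin{equation}
\Pr\big(r(X_A)>r_0\big)=\Pr\big(P^*(|D_A|>r_0)>\eta\big)\leq\eta\,.
\end{equation}
This suffices if $r_0=0$. If $r_0>0$, then $\Pr(|D_A|\geq r_0)\geq\eta^2$ by minimality. The variable $D_A$ is symmetric, and $D_J$ is a sum of $q-2$ independent copies of it and an independent remainder. Covering $[-2r_0,2r_0]$ by three half-open intervals, Lemma \ref{lem:anti} gives
\begin{equation}
\Pr(|D_J|\leq2r_0)\leq\frac{3}{\eta\sqrt{q-2}}\leq\eta^2\,.
\end{equation}
So $P^*(|D_J|\leq2r_0)>\eta$ with probability at most $\eta$. Outside the three exceptional events, $X_A\in K$.
\end{proof}

The second step shows that no learner can make the decision nearly independent of the split. By a \emph{run} of a test is meant its application to a uniformly random ordering of the data, with fresh auxiliary variables.

\begin{lemma}\label{lem:disagree}
For every $\varepsilon>0$ there are $c\in(0,1)$ and $k_0$, depending only on $(\alpha,\varepsilon)$, with the following property. If $k\geq k_0$, $m\geq\varepsilon k$ and $P\in H$, then two independent runs of any split test on the same data disagree with probability at least $c$.
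\end{lemma}

\begin{proof}
The probability of disagreement is $2\delta$, where $\delta\equiv E\bar\phi(1-\bar\phi)$. Since $E\phi\bar\phi=E\bar\phi^2$, also $\delta=E(\phi-\bar\phi)^2$. Put $v\equiv\alpha(1-\alpha)$ and
$v_j\equiv\operatorname{Var}E(\bar\phi\mid X_1,\ldots,X_j)$. Then $v_n=v-\delta$, and \eqref{eq:level} implies that $v_m\leq\delta$.

Apply Lemma \ref{lem:stable} with $\eta=v/128$. As $\phi^0$ does not involve the last $2\ell$ observations,
\begin{equation}
v_n-v_{n-2\ell}\leq E(\bar\phi-\phi^0)^2\leq2\delta+2\Pr(\phi\neq\phi^0)\leq2\delta+32\eta\,.
\end{equation}
Consequently,
\begin{equation}\label{eq:lower}
v_{n-2\ell}\geq\tfrac34v-3\delta\,.
\end{equation}

On the other hand, Hoeffding's decomposition \cite{Hoeffding} of the symmetric statistic $\bar\phi$ gives
\begin{equation}
v_j=\sum_{i=1}^n\sigma_i^2\,\pi_i(j)\ ,\qquad\pi_i(j)\equiv\binom ji\Big/\binom ni\ ,
\end{equation}
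where $\sigma_i^2$ is the variance of the component of degree $i$, so that $\sum_i\sigma_i^2\leq1$. Let $C\equiv\log(4/v)$ and $i_0\equiv Cn/(2\ell)$. For $i>i_0$,
\begin{equation}
\pi_i(n-2\ell)\leq(1-2\ell/n)^i\leq v/4\,.
\end{equation}
Since $\ell\geq k/(2q)$ and $n/m\leq1+1/\varepsilon$, one has $i_0/m\leq Cq(1+1/\varepsilon)/k$. Choose $k_0\geq q$ so that this is at most $\frac12$ for $k\geq k_0$. Then for $i\leq i_0$,
\begin{equation}
\frac1{\pi_i(m)}=\prod_{r=0}^{i-1}\Big(1+\frac{k}{m-r}\Big)\leq e^{2ki_0/m}\leq e^{2Cq(1+1/\varepsilon)}\equiv\Gamma\,.
\end{equation}
It follows that $v_{n-2\ell}\leq v/4+\Gamma v_m\leq v/4+\Gamma\delta$. Together with \eqref{eq:lower}, this gives $2\delta\geq v/(3+\Gamma)\equiv c$.
\end{proof}

For a distribution $P$, let $P^\circ\in H$ be the distribution of $X_1^*$ when $X_1\sim P$. For a simple null, $P^\circ=P_0$. If $P$ and $P^\circ$ are mutually absolutely continuous, let $\rho\equiv\rd P/\rd P^\circ$ and
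\begin{equation}
\kappa(P)\equiv\Pr\big(\rho(X)\neq\rho(X^*)\big)\ ,\qquad X\sim P^\circ\,.
\end{equation}
Since $E^*\rho(X^*)=1$ almost surely, $\kappa(P)>0$ for every such $P\notin H$. Moreover, $\kappa(P)=1$ when $\rho(X)$ has a continuous distribution given $V$.

\begin{theorem}\label{thm:general}
For every $\varepsilon>0$ there is a number $N$, depending only on $(\alpha,\varepsilon)$, such that every split test $\phi$ with $k\geq N$ and $m\geq\varepsilon k$ has a universal improvement $\psi$ of the form \eqref{eq:psi} with the following properties.
\begin{enumerate}
\item It is strict at every $P$ which is mutually absolutely continuous with $P^\circ$ and satisfies $\kappa(P)\geq N/k$.

\item Fix $\mathcal X$ and $Q$. Let $\phi_n$ be such split tests, with arbitrary learners and $m/n\to\lambda\in(0,1)$, and let $\psi_n$ be their improvements. Suppose that $P_0\in H$ and
\begin{equation}\label{eq:dqm}
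\int\Big[\sqrt n\big(\rd P_n^{1/2}-\rd P_0^{1/2}\big)-\tfrac12h\,\rd P_0^{1/2}\Big]^2\to0
\end{equation}
for some $h$ with $h^\perp\neq0$ in $L^2(P_0)$. Then
\begin{equation}
\liminf_{n\to\infty}\big[\beta_{\psi_n}(P_n)-\beta_{\phi_n}(P_n)\big]>0\,.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $c$ and $k_0$ from Lemma \ref{lem:disagree}. Use Lemma \ref{lem:stable} with $\eta=c/64$ and the corresponding $q$ and $\ell$, and set $N\equiv\max\{2k_0,33q\}$.

Independently for $i=1,2$, put the first $n-2\ell$ observations in random order and draw fresh auxiliary variables, leaving $X_A$ and $X_B$ in place. Let $\phi_i,\phi_i^0,K_i$ be the resulting versions of $\phi,\phi^0,K$. Define $K\equiv K_1\cap K_2$ if $\phi_1^0\neq\phi_2^0$, and $K\equiv\emptyset$ otherwise. By Lemma \ref{lem:stable}\textbf{(a)}, the assumption of Lemma \ref{lem:square} holds. Hence \eqref{eq:psi} is a universal improvement.

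Now $\phi_1^0$ and $\phi_2^0$ are independent runs of a split test with sub-sample sizes $m$ and $k-2\ell\geq k/2\geq k_0$. Under any $P_0\in H$, they disagree with probability at least $c$. By Lemma \ref{lem:stable}\textbf{(b)} and Markov's inequality, $P_0^\ell(K_1\cap K_2)<\frac12$ has probability at most $32\eta=c/2$. Therefore the event
\begin{equation}\label{eq:event}
\mathcal E(P_0)\equiv\big\{P_0^\ell(K(Y))\geq\tfrac12\big\}\quad\text{has probability at least $c/2$ under $P_0$}\,.
\end{equation}
For fixed $Y$ in this event and $x\sim P_0^\ell$, conditional independence and Jensen's inequality give
\begin{equation}\label{eq:quarter}
\Pr(x\in K,\ x^*\in K)\geq P_0^\ell(K)^2\geq\tfrac14\,.
\end{equation}

To prove the first assertion, take $P_0=P^\circ$ and $L(x)\equiv\prod_j\rho(x_j)$. The event $\mathcal E(P_0)$ has positive probability under $P$. By \eqref{eq:gain}, it is enough to show that for each $Y$ in this event some $\int u_{g_i}\rd P^\ell$ is non-zero. Suppose that all of them vanish. The map $g\mapsto\int u_g\,\rd P^\ell$ is integration against a finite signed measure. This measure vanishes on a generating algebra, and hence is zero. With $g=L/(1+L)$ the integrand on the right of \eqref{eq:cov} is nonnegative, so $L(x)=L(x^*)$ almost surely on $\{x,x^*\in K\}$.

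However, $\log L(x)-\log L(x^*)$ is a sum of $\ell$ iid symmetric variables, each non-zero with probability $\kappa(P)$. Also $\ell\kappa(P)\geq N/(2q)>16$. Letting $r\downarrow0$ in Lemma \ref{lem:anti} shows that $L(x)=L(x^*)$ has probability less than $\frac14$. This contradicts \eqref{eq:quarter}.

For the second assertion, note that $\ell/n\to\tau\equiv(1-\lambda)/q>0$. Let $L_n$ be the density of the absolutely continuous part of $P_n^\ell$ with respect to $P_0^\ell$. By \eqref{eq:dqm} and Lemma 25.14 in \cite{Vaart}, $h$ has mean zero and finite variance under $P_0$, and for $x\sim P_0^\ell$,
\begin{equation}
\log L_n(x)=\sqrt{\tau/\ell}\,\sum_{j=1}^\ell h(x_j)-\tfrac{\tau}{2}\|h\|_2^2+o_P(1)\,.
\end{equation}
By Le Cam's first lemma, the $L_n$ are uniformly integrable and the mass of the singular part tends to zero. The same expansion for $n-2\ell$ observations shows that the distributions of $Y$ under $P_n$ and $P_0$ are mutually contiguous. Define
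\begin{equation}
J_n(t)\equiv[g^t(x)-g^t(x^*)]\,[L_n(x)-L_n(x^*)]\,.
\end{equation}
The variables $h^\perp(x_j)$, $h^\perp(x_j^*)$ and $(h-h^\perp)(x_j)=(h-h^\perp)(x_j^*)$ are uncorrelated. So $J_n(h)$ converges in distribution to
\begin{equation}
[\Phi(N_1)-\Phi(N_2)]\,\big[e^{\sqrt\tau N_1}-e^{\sqrt\tau N_2}\big]\,e^{\sqrt\tau N_3-\tau\|h\|_2^2/2}\,,
\end{equation}
where the $N_i$ are independent centred normal variables and $N_1,N_2$ have variance $\|h^\perp\|_2^2>0$. This limit is positive almost surely. Thus there is $b>0$ such that $\Pr(J_n(h)\leq b)\leq\frac18$ for large $n$. By uniform integrability, the negative part of $J_n(h)$ tends to zero in mean.

Furthermore, $\|g^t-g^h\|_{L^2(P_0^\ell)}\leq\|t-h\|_2$ for every $\ell$. Using uniform integrability again, there is an index $i$, not depending on $n$, with $E|J_n(t_i)-J_n(h)|\leq b/16$ for all $n$. Now \eqref{eq:cov} and \eqref{eq:quarter} give
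\begin{equation}
\int u_{g_{2i}}\,\rd P_n^\ell\geq\frac12\Big(\frac b8-\frac b{16}\Big)-o(1)\,,
\end{equation}
uniformly over $Y$ in $\mathcal E(P_0)$. By \eqref{eq:event} and contiguity, the probability of $\mathcal E(P_0)$ under $P_n$ has a positive lower limit. The assertion follows from the term with index $2i$ in \eqref{eq:gain}.
\end{proof}

\begin{remark}
Some condition on $m$ is necessary. Let the null be Bernoulli$(\frac12)$, and take $\alpha=\frac12$, $m=1$, $k$ odd and $s(x)=x$. The split test rejects if the total count in all $n$ observations exceeds $n/2$, and accepts if it is below $n/2$. By the Neyman--Pearson lemma it is most powerful against every success probability above $\frac12$, however large $k$ is.
\end{remark}

\begin{remark}\label{rem:report}
The improvement can report a learned score, as the original test does. View $\psi$ as a random choice between the two splits, which is fair unless $X_A,X_B\in K$, and report the score of the chosen split. When $X_A,X_B\in K$, both scores and both decisions are functions of $Y$. Hence the proof of Lemma \ref{lem:square} applies to each event concerning the score. Under $H$, the joint distribution of the score and the decision is unchanged. Under any $P$, the probability of rejecting with a score in any given measurable class does not decrease.
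\end{remark}

\section{Multi-dimensional general case}\label{sec:moran}
For Moran's own test, the set $K$ can be written down directly, and five observations are enough. Let $\mathbf e_1$ be the first standard basis vector of $\R^d$.

\begin{theorem}\label{thm:moran}
Let $H=\{P_0\}$, where $P_0$ is any distribution on $\R^d$, $d\geq1$. Let $n\geq5$, $1\leq m<n$ and $a\in\R^d$. Then Moran's test has a universal improvement which is strict at every $P\neq P_0$ whose support is $\R^d$.

In particular, suppose that the observations have density $f(\cdot-\theta)$, $\theta\in\R^d$, where $f$ is positive. Then Moran's test of $\theta=\mathbf 0$ is inadmissible: another test of size $\alpha$ is strictly more powerful at every $\theta\neq\mathbf 0$.
\end{theorem}

\begin{proof}
Choose an index $i_1$ in one sub-sample and two indices $i_2,i_3$ in the other. Let $A$ and $B$ be two further single indices, so that $\ell=1$. Let $\phi_1$ be Moran's test, and let $\phi_2$ be the same test with $X_{i_1}$ and $X_{i_3}$ interchanged.

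For $M>0$, let $O(M)$ be the following event concerning the $n-2$ observations in $Y$: both $X_{i_1}$ and $X_{i_2}$ are at distance less than one from $2M\mathbf e_1$, $X_{i_3}$ is at distance less than one from $-M\mathbf e_1$, and the others have norm less than one. Fix $R\geq1$, and suppose that $O(M)$ occurs and $\|X_A\|,\|X_B\|\leq R$. As $M\to\infty$, the two sub-sample sums are
\begin{align}
2M\mathbf e_1+O(1)\quad&\text{and}\quad M\mathbf e_1+O(1)&&\text{for }\phi_1\,,\\
-M\mathbf e_1+O(1)\quad&\text{and}\quad4M\mathbf e_1+O(1)&&\text{for }\phi_2\,.
\end{align}
Whichever of them belongs to the first sub-sample, the statistic \eqref{eq:moran} tends uniformly to $+\infty$ for $\phi_1$ and to $-\infty$ for $\phi_2$. The null distributions of $e\cdot\bar X_2$ are tight uniformly over unit vectors $e$. So there is $M_R$ such that $\phi_1=1$ and $\phi_2=0$ whenever $O(M_R)$ occurs and $\|X_A\|,\|X_B\|\leq R$.

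Choose these numbers for $R=1,2,\ldots$ with $M_{R+1}\geq M_R+2$, so that the events $O(M_R)$ are disjoint. On $O(M_R)$ let $K$ be the ball $K_R\equiv\{\|x\|\leq R\}$, and elsewhere let $K$ be empty. Lemma \ref{lem:square} yields a universal improvement.

If $P$ has full support, every $O(M_R)$ has positive probability. If the gain \eqref{eq:gain} is zero, it follows that
\begin{equation}
P(C\cap K_R)\,P_0(K_R)=P(K_R)\,P_0(C\cap K_R)
\end{equation}
for every $R$ and every $C$ in a generating algebra. Letting $R\to\infty$ gives $P=P_0$.
\end{proof}

\begin{remark}
The improved test uses the individual observations, whereas in the one-dimensional model of \cite{Jacobovic} only two statistics are observed. This matters, because Theorem \ref{thm:moran} fails for $n=2$. Take $d=1$, $a=0$, $\alpha=\frac12$ and $f(x)\propto\exp(-e^{x^2})$. Moran's test rejects when $X_1X_2>0$, and its type II error is $O(\exp(-e^{\theta^2}))$. Suppose that another test is less than one on a subset of $[r,1/r]^2$ of positive measure, where $0<r<1$. For $\theta\geq1/r$ its type II error is at least a constant times $\exp(-2e^{(\theta-r)^2})$, which is eventually larger. By symmetry, a dominating test must reject almost everywhere on $\{x_1x_2>0\}$, and its size then forces it to be Moran's test.

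This density satisfies Condition 1 in the March 2021 version of \cite{Jacobovic}, so that condition needs a further restriction. No result of \cite{Jacobovic} is used here.
\end{remark}

\section{Recovering the power of the chi-square test}\label{sec:efficient}
The improvements above may be small. This section shows that insisting on domination at every distribution need not cost anything to first order.

Assume that $d$ is fixed, $H=\{P_0\}$, and $P_0$ has mean zero and covariance $I_d$. Let $\phi_n$ be Moran's test with $a=\mathbf 0$ and $m/n\to\lambda\in(0,1)$. Write $\bar X$ for the full sample mean, $r_\alpha^2$ for the $(1-\alpha)$-quantile of $\chi^2_d$, and $\gamma$ for the standard Gaussian density on $\R^d$.

\begin{theorem}\label{thm:efficient}
Under these assumptions there are permutation-invariant tests $\psi_n$ such that $\psi_n$ is a universal improvement of $\phi_n$ for every $n$, and
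\begin{equation}\label{eq:equiv}
E_{P_0}\Big|\psi_n-\ind\big\{n\|\bar X\|^2>r_\alpha^2\big\}\Big|\to0\,.
\end{equation}
Consequently, the same convergence holds under every contiguous sequence of alternatives.
\end{theorem}

For example, let $d=1$, $\alpha=0.05$ and $\lambda=\frac12$, and consider contiguous alternatives under which $\sqrt n\bar X$ converges to $\mathcal N(3,1)$. The limiting power rises from about $0.67$ to about $0.85$. In a regular parametric model, the theorem can be applied to the standardized scores at the null. Then $\psi_n$ is asymptotically equivalent to the full-sample score test.

The proof adds two corrections to $\bar\phi_n$. Call a bounded permutation-invariant statistic \emph{favourable} if its expectation is zero under $P_0$ and nonnegative under every $P$. Adding favourable statistics to $\bar\phi_n$ gives a universal improvement, provided that the sum lies in $[0,1]$ on \emph{every} sample. All approximations must therefore be uniform over the samples on which the corrections are non-zero.

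For a sequence $\delta_n\to0$, define
\begin{equation}
\mathcal B_n\equiv\{\|x\|\leq\delta_n^2\sqrt n\}\ ,\quad\mu_n\equiv E_{P_0}(X_1\mid X_1\in\mathcal B_n)\ ,\quad U_i\equiv\frac{X_i-\mu_n}{\sqrt n}\,.
\end{equation}
Put $Z_I\equiv\sum_{i\in I}U_i$ and $\Sigma_I\equiv\sum_{i\in I}U_iU_i^\top$, and omit $I$ when it is the whole sample. Matrices carry the Frobenius norm. Call $X_I$ \emph{$c$-typical} if all its entries lie in $\mathcal B_n$ and
\begin{equation}
\big\|\Sigma_I-(|I|/n)I_d\big\|\leq c\,\delta_n\,.
\end{equation}
Let $\delta_n$ tend to zero so slowly that $n\delta_n\to\infty$ and $\delta_n^{-4}E_{P_0}(\|X_1\|^2;X_1\notin\mathcal B_n)\to0$. Then $nP_0(\mathcal B_n^c)\to0$ and $\sqrt n\|\mu_n\|=o(\delta_n^2)$. In particular, for large $n$, $\|U_i\|\leq2\delta_n^2$ whenever $X_i\in\mathcal B_n$. By the law of large numbers, $\delta_n$ may also be taken so slow that samples of sizes $n$ and $\lfloor n/2\rfloor$ from $P_0$ are $1$-typical with probability tending to one.

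Consider any deterministic sequence of $c$-typical samples with $Z\to z$. Then $\max_i\|U_i\|\to0$ and $\Sigma\to I_d$. If $I$ is a uniformly random index set whose size satisfies $|I|/n\to t\in(0,1)$, the central limit theorem for sampling without replacement \cite{Hajek} gives
\begin{equation}\label{eq:clt}
Z_I\ \Rightarrow\ \mathcal N\big(tz,\,t(1-t)I_d\big)\,.
\end{equation}

\begin{lemma}\label{lem:limit}
There is a continuous radial function $\phi_\infty:\R^d\to[0,1)$, positive outside a bounded set, with $\int\phi_\infty\gamma=\alpha$, such that the following holds. For all fixed $c$ and $C$, one has $\bar\phi_n=\phi_\infty(Z)+o(1)$ uniformly over $c$-typical samples with $\|Z\|\leq C$.
\end{lemma}

\begin{proof}
Let $z_\alpha\equiv\Phi^{-1}(1-\alpha)$ and
\begin{equation}
\phi_\infty(z)\equiv\Pr\Big(\frac{S\cdot z}{\|S\|}-\|S\|>\sqrt{1-\lambda}\,z_\alpha\Big)\ ,\qquad S\sim\mathcal N\big(\lambda z,\lambda(1-\lambda)I_d\big)\,.
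\end{equation}
Equality holds for at most one $S$ on each ray, so it has probability zero, and $\phi_\infty$ is continuous. It is radial by rotation invariance. Large values of $\|S\|$ show that $\phi_\infty<1$. Small values of $S$ with direction close to that of $z$ show that $\phi_\infty(z)>0$ for $\|z\|>|z_\alpha|$.

The central limit theorem under $P_0$ holds uniformly over half-spaces. Hence the p-value of Moran's test is $1-\Phi(\sqrt k\,e\cdot\bar X_2)+o(1)$, uniformly over all samples. By \eqref{eq:clt}, $\bar\phi_n\to\phi_\infty(z)$ along every sequence of $c$-typical samples with $Z\to z$. Uniformity follows by passing to subsequences. Finally, $E_{P_0}\bar\phi_n=\alpha$ and $Z\Rightarrow\mathcal N(\mathbf 0,I_d)$ under $P_0$, so $\int\phi_\infty\gamma=\alpha$.
\end{proof}

The main correction is a finite-sample counterpart of the Gaussian identity $\int e^{\mu\cdot z}\Delta(w\gamma)\,\rd z=\|\mu\|^2\int e^{\mu\cdot z}w\gamma\,\rd z$, where $\Delta$ is the Laplacian.

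\begin{lemma}\label{lem:laplace}
Let $w\geq0$ be smooth and supported in $\{\|z\|\leq R-1\}$, and let $G\equiv\Delta(w\gamma)/\gamma$. For large $n$ there are favourable statistics $T_n$ such that:
\begin{description}
\item[(a)] $T_n=0$ unless the sample is $3$-typical and $\|Z\|\leq R$.
\item[(b)] $T_n=\chi_nG(Z)+o(1)$ uniformly over all samples, where $\chi_n$ is a $[0,1]$-valued statistic equal to one on $1$-typical samples.
\end{description}
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth $[0,1]$-valued function of a matrix, equal to one when the norm is at most $1$ and to zero when it is at least $2$. Put
\begin{equation}
f(z,S)\equiv w(z)\chi(S)\ ,\quad y\equiv\Big(Z,\frac{\Sigma-I_d}{\delta_n}\Big)\ ,\quad b_i\equiv\Big(U_i,\frac{U_iU_i^\top}{\delta_n}\Big)\,.
\end{equation}
Set $T_n=\chi_n=0$ if some observation lies outside $\mathcal B_n$. Otherwise let $\chi_n\equiv\chi((\Sigma-I_d)/\delta_n)$ and
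\begin{equation}\label{eq:T}
T_n\equiv\sum_{i\neq j}(U_i\cdot U_j)\,f(y-b_i-b_j)\,.
\end{equation}
The factor $f(y-b_i-b_j)$ is nonnegative and does not depend on $X_i$ or $X_j$. So under any $P$, the expectation of each term is a nonnegative multiple of $\|E_P[U_1\ind_{\mathcal B_n}(X_1)]\|^2$. This is zero under $P_0$ by the choice of $\mu_n$. Hence $T_n$ is favourable.

When all observations lie in $\mathcal B_n$, one has $\|U_i\|\leq2\delta_n^2$, and therefore $b_i=(U_i,0)+O(\delta_n\|U_i\|)$. In particular $\max_i\|b_i\|\to0$, which proves \textbf{(a)}. It remains to prove \textbf{(b)} for $3$-typical samples with $\|Z\|\leq R$, since both $T_n$ and $\chi_nG(Z)$ vanish elsewhere. Write
\begin{equation}
f(y-b_i-b_j)=f(y)+f_i+f_j+f_{ij}\,.
\end{equation}
Here $f_i\equiv f(y-b_i)-f(y)$, and $f_{ij}$ is the integral of $f''(y-sb_i-tb_j)[b_i,b_j]$ over $(s,t)\in[0,1]^2$. As $f$ has bounded derivatives up to order three,
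\begin{align}
f_i&=-\chi_n\,U_i\cdot\nabla w+O(\delta_n\|U_i\|)\,,\\
f_{ij}&=\chi_n\,U_i^\top(\nabla^2w)U_j+O(\delta_n\|U_i\|\|U_j\|)\,,
\end{align}
with $w$ and its derivatives evaluated at $Z$. Note that $\Sigma=I_d+O(\delta_n)$ and $\sum_i\|U_i\|^2=d+O(\delta_n)$. The sum in \eqref{eq:T}, extended to all pairs $(i,j)$, equals
\begin{multline}
\|Z\|^2f(y)+2Z\cdot\sum_iU_if_i+\sum_{i,j}(U_i\cdot U_j)f_{ij}\\
=\chi_n\Big[\|Z\|^2w-2Z^\top\Sigma\nabla w+\operatorname{tr}\big(\Sigma(\nabla^2w)\Sigma\big)\Big]+O(\delta_n)\,.
\end{multline}
The diagonal terms contribute $\sum_i\|U_i\|^2f(y-2b_i)=d\chi_nw+O(\delta_n)$. Subtracting them gives
\begin{equation}
T_n=\chi_n\big[(\|Z\|^2-d)w-2Z\cdot\nabla w+\Delta w\big]+O(\delta_n)\,.
\end{equation}
The expression in brackets is $G(Z)$.
\end{proof}

When $\alpha<\frac12$, the function $\phi_\infty$ vanishes near the origin. There, even the small error in Lemma \ref{lem:laplace} could make $\bar\phi_n+T_n$ negative. The second correction prevents this.

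\begin{lemma}\label{lem:room}
For every $R\geq1$ there are $b>0$ and, for large $n$, favourable statistics $F_n$ with $|F_n|\leq1$ such that:
\begin{description}
\item[(a)] $F_n=0$ unless the sample is $5$-typical and $\|Z\|\leq4R+9$.
\item[(b)] $F_n\geq0$ if $\|Z\|\leq R$.
\item[(c)] $F_n\geq b$ if $\|Z\|\leq R$ and the sample is $3$-typical.
\end{description}
\end{lemma}

\begin{proof}
Let $\ell\equiv\lfloor n/2\rfloor$. Among the $2$-typical blocks $X_I$ of length $\ell$, let $K^+$ be the set of those with $\|Z_I\|<R$, and let $K^-$ be the set of those with $\|Z_I-(2R+3)\mathbf e_1\|<1$. Both $P_0^\ell(K^+)$ and $P_0^\ell(K^-)$ have positive limits. Put
\begin{equation}
u\equiv P_0^\ell(K^-)\ind_{K^+}-P_0^\ell(K^+)\ind_{K^-}\,.
\end{equation}
Let $F_n$ be the average of $u(X_A)u(X_B)\prod_{i=1}^n\ind_{\mathcal B_n}(X_i)$ over all pairs of disjoint index sets $A,B$ of size $\ell$. Its expectation is $(\int u\,\rd P^\ell)^2P(\mathcal B_n)^{n-2\ell}$, so it is favourable.

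At most one observation lies outside $A\cup B$, so \textbf{(a)} follows from the triangle inequality. A term is negative only if one block is in $K^+$ and the other is in $K^-$. In that case $\|Z\|\geq R+2-2\delta_n^2>R$, which proves \textbf{(b)}.

For \textbf{(c)}, fix a $3$-typical sample with $\|Z\|\leq R$ and choose $(A,B)$ at random. The matrix $\Sigma_A$ has mean $(\ell/n)\Sigma$, which is within $\frac32\delta_n$ of $(\ell/n)I_d$. Its total variance is at most $\sum_i\|U_i\|^4=O(\delta_n^4)$. Thus both blocks are $2$-typical with probability $1-o(1)$. By \eqref{eq:clt}, the probability that $\|Z_A-Z/2\|<R/4$ has a positive limit, uniformly over these samples. Since $Z_B=Z-Z_A+o(1)$, both blocks belong to $K^+$ with probability bounded away from zero. No term is negative, and \textbf{(c)} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:efficient}]
Fix $\nu>0$. Since $\phi_\infty$ and $\ind\{\|z\|>r_\alpha\}$ both have Gaussian mean $\alpha$,
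\begin{equation}
\int_{\|z\|<r_\alpha}\phi_\infty\gamma=\int_{\|z\|>r_\alpha}(1-\phi_\infty)\gamma\,.
\end{equation}
Approximate $\phi_\infty$ on $\{0<\|z\|<r_\alpha\}$ and $1-\phi_\infty$ on $\{\|z\|>r_\alpha\}$ from below, by nonnegative smooth radial functions $G^-$ and $G^+$ with compact supports in these sets. Then scale down the one with the larger Gaussian integral. In this way one obtains $G\equiv G^+-G^-$ with $G^-\leq\phi_\infty$, $G^+<1-\phi_\infty$ and
\begin{equation}\label{eq:G}
\int G\gamma=0\ ,\qquad\int\big|\phi_\infty+G-\ind\{\|z\|>r_\alpha\}\big|\,\gamma\leq\nu\,.
\end{equation}

Let $M(r)\equiv\int_0^rt^{d-1}(G\gamma)(t\mathbf e_1)\,\rd t$. This function is zero near the origin, nonincreasing up to $r_\alpha$, nondecreasing afterwards, and zero for large $r$. Hence $M\leq0$, and
\begin{equation}
w(z)\equiv-\frac1{\gamma(z)}\int_{\|z\|}^\infty r^{1-d}M(r)\,\rd r
\end{equation}
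is nonnegative, smooth and compactly supported. The radial formula for the Laplacian gives $\Delta(w\gamma)=G\gamma$.

Choose $R>1$ so that $w$ is supported in $\{\|z\|\leq R-1\}$ and $\phi_\infty>0$ on $\{\|z\|\geq R\}$. Put $C\equiv4R+9$. By compactness there is $t\in(0,\nu)$ such that
\begin{equation}
2t<\phi_\infty\ \text{ on }\{R\leq\|z\|\leq C\}\ ,\qquad2t<1-\phi_\infty-G^+\ \text{ on }\{\|z\|\leq C\}\,.
\end{equation}
With $T_n$ and $F_n$ from Lemmas \ref{lem:laplace} and \ref{lem:room}, define
\begin{equation}
\psi_{n,\nu}\equiv\bar\phi_n+T_n+tF_n\,.
\end{equation}

It has to be checked that $0\leq\psi_{n,\nu}\leq1$ for large $n$. Unless the sample is $5$-typical with $\|Z\|\leq C$, one has $\psi_{n,\nu}=\bar\phi_n$. On the remaining samples, uniformly,
\begin{equation}\label{eq:expansion}
\psi_{n,\nu}=\phi_\infty(Z)+\chi_nG(Z)+tF_n+o(1)\,,
\end{equation}
and this is at most $1-t+o(1)$. For the lower bound there are three cases.
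\begin{enumerate}
\item If $\|Z\|>R$, then $G(Z)=0$, and \eqref{eq:expansion} is at least $t-o(1)$.
\item If $\|Z\|\leq R$ and the sample is $3$-typical, then \eqref{eq:expansion} is at least $tb-o(1)$, because $G^-\leq\phi_\infty$.
\item If $\|Z\|\leq R$ and the sample is not $3$-typical, then $T_n=0$ and $F_n\geq0$. Hence $\psi_{n,\nu}\geq\bar\phi_n\geq0$.
\end{enumerate}
So for large $n$, $\psi_{n,\nu}$ is a permutation-invariant test. It is a universal improvement of $\phi_n$, since both corrections are favourable.

Under $P_0$, the sample is $1$-typical with probability tending to one, and $Z=\sqrt n\bar X+o(1)$ is asymptotically standard Gaussian. Lemma \ref{lem:limit}, Lemma \ref{lem:laplace} and \eqref{eq:G} show that the expectation in \eqref{eq:equiv}, with $\psi_{n,\nu}$ in place of $\psi_n$, has upper limit at most $2\nu$. Choose $n_1<n_2<\cdots$ so that for $n\geq n_j$, $\psi_{n,1/j}$ is a test and this expectation is at most $3/j$. Set $\psi_n\equiv\psi_{n,1/j}$ for $n_j\leq n<n_{j+1}$, and $\psi_n\equiv\bar\phi_n$ for $n<n_1$.
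\end{proof}

\section{Discussion}\label{sec:discussion}
An inadmissibility theorem within a parametric model allows the reply that the model may be wrong. For the tests and sample sizes considered here, that reply is not available as long as the observations are iid. The improved tests keep the exact size and lose power nowhere. By Remark \ref{rem:report}, the improvement in Theorem \ref{thm:general} also retains the ability to name the score which led to rejection.

The results have limitations. The constant $N(\alpha,\varepsilon)$ produced by the proof is enormous, and the gains guaranteed by Theorems \ref{thm:general} and \ref{thm:moran} may be very small. Theorem \ref{thm:efficient} gives a large gain, but only asymptotically, in fixed dimension and without a rate. Finding universal improvements with a substantial gain at moderate sample sizes remains a practical problem.

Lemma \ref{lem:stable} is the only step in the proof of Theorem \ref{thm:general} which uses the additive form of the second stage. The theorem therefore extends to any second stage with exact conditional level for which an analogue of that lemma holds. It is not settled here whether comparable results hold for permutation-calibrated tests, for quadratic statistics in high dimensions, or for null hypotheses given only by moment conditions.

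\end{document}
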